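# Learning to Keep Saying No

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study McCall workers who learn the value of search with a constant gain and estimate the separation rate from their own layoff record. Suppose the utility of a wage offer is bounded above and has a bounded density. We show that stationary employment then vanishes as the discount factor tends to one if and only if the job duration implied by the estimate has infinite mean. For the constant-gain estimate this happens exactly when its gain is at least the separation rate. For that estimate we also find the order of the decline when offer probabilities follow a power law near the top, and its exponent when offers are lognormal and utility is CRRA with risk aversion above one. In the lognormal case, at or above the critical gain, the limiting wage distribution has a Pareto tail.

JEL Classifications: D83; D84; E24; J64

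Key Words: Job search; Constant-gain learning; Separation rate; Bounded rationality; Wage dispersion

## 1 Introduction

We study the long-run behavior of a worker who does not know how valuable search is or how long jobs last. Evans, Evans and McGough (2021) (EEM) introduced such a worker into the model of McCall (1970). She carries a single number for the value of search and revises it as she observes offers. EEM prove that with a decreasing gain her decisions become optimal. They then let her estimate the separation rate as well, and give both estimates a constant gain. In simulations this extension yields much more wage dispersion than the rational model, whose lack of dispersion is the puzzle of Hornstein, Krusell and Violante (2011) (HKV).

The constant-gain estimate of the separation rate is unbiased, and the gains involved are small. One might therefore expect the worker to stay reasonably close to rational behavior, however far ahead she looks. We ask whether she does.

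The answer depends on how the gain $\gamma_\alpha$ of that estimate compares with the true separation rate $\alpha$. Assume that the utility of an offer is bounded above and has a bounded density. If $\gamma_\alpha<\alpha$, stationary employment is bounded away from zero uniformly in the discount factor $\beta$. If $\gamma_\alpha\ge\alpha$, it tends to zero as $\beta\to1$. Workers then come to believe that being unemployed is as good as holding the best job forever, and almost all of them are out of work because they have quit. The threshold does not depend on preferences, benefits, the offer distribution or the gain used for the value of search.

This is a case of a general criterion. Let the estimate $a$ be any function of the worker's layoff record. Then employment vanishes if and only if the perceived job duration $1/a$ has infinite mean among those at work.

The mechanism has two parts. First, a worker who has gone a long time without a layoff expects jobs to last, so each good offer she observes raises her value of search a great deal. Second, expecting the next job to last makes her selective, so she quits. Once she is out of work, no layoff can correct her estimate.

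For the constant-gain estimate we go on to measure the decline. Put $\kappa=\log(1-\alpha)/\log(1-\gamma_\alpha)$ and suppose $\gamma_\alpha>\alpha$. If the offer density is positive and continuous at a highest wage, employment is of exact order $(1-\beta)^{(1-\kappa)^2/(3-\kappa)}$. With lognormal offers and CRRA utility with risk aversion $\sigma>1$, it equals $(1-\beta)^{(1-\kappa)/2+o(1)}$. In the lognormal case the wages of those who do work converge to a distribution with Pareto exponent $\kappa(\sigma-1)$.

The threshold lies inside the range of gains that EEM consider. They set $\alpha=0.03$, estimate that forecast errors are minimized at $\gamma_\alpha\approx0.0165$, and adopt $\gamma_\alpha=0.05$ as their benchmark. Our conclusions about vanishing employment concern the limit $\beta\to1$ with $\alpha$ and $\gamma_\alpha$ fixed. They do not say that unemployment is close to one at EEM's $\beta=0.996$.

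Several known ideas enter the argument. Mannor et al. (2007) show that values computed from estimated transition probabilities are biased, and Weitzman (2001) shows how small values of an uncertain discount rate come to dominate present values. Constant-gain learning produces power laws in Benhabib and Dave (2014) and in Bouchaud and Farmer (2023). Amortila et al. (2020) prove that constant-gain control algorithms overestimate values, and Zhang and Xie (2024) expand the bias of Q-learning in the gain at a fixed discount factor. These papers do not treat a worker whose choices determine when her estimate is revised, which is what turns a heavy tail into vanishing employment here.

Beliefs that freeze when an action is abandoned are the source of the hot stove effect of Denrell and March (2001). There the abandoned action is undervalued, whereas our worker stops working because she overestimates job security. Esponda and Pouzo (2021) study job search under a misspecified model. Satpathy (2026) shows that patience can lower the long-run reward of an agent who pools distinct states. Our worker pools nothing and values offers with the correct formula. We know of no earlier analytical results on the stationary behavior of EEM's model with both constant gains. Our proofs use stationary drift identities, as in Glynn and Zeevi (2008), and the Poisson equation, as in Benveniste, Métivier and Priouret (1990).

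Section 2 sets out the model. Section 3 gives the criterion and the critical gain. Section 4 finds the speed of the decline, and Section 5 turns to wage dispersion. Section 6 concludes.

## 2 The Model and Stationary Beliefs

### 2.1 Search and learning

A worker has a strictly increasing utility function $U$ and a discount factor $\beta\in(0,1)$. In each period she holds one wage offer. If she rejects it, she consumes the benefit $b$ and draws a *fresh* offer from the distribution $F$ in the next period. If she accepts it, she works and consumes the wage. She is then laid off ($s_t=1$) with probability $\alpha\in(0,1)$, in which case her next offer is fresh. Otherwise ($s_t=0$) she holds the same offer in the next period, and rejecting it is a *quit*.

Her beliefs are a value $Q$ of a fresh offer and a separation rate $a$. As in Section 5 of EEM, she values the wage $w$ at

$$V(w,Q,a)=\max\left\{U(b)+\beta Q,\ \frac{U(w)+\beta aQ}{d}\right\},\qquad d=1-\beta(1-a),\tag{1}$$

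and accepts it when the second entry is strictly larger. In every period she observes one offer $\hat w_t$ made to someone else, and updates

$$Q_{t+1}=Q_t+\gamma\left(V(\hat w_t,Q_t,a_t)-Q_t\right),\qquad 0<\gamma<1.\tag{2}$$

Her *record* $\omega=(\omega(0),\omega(1),\dots)\in\{0,1\}^{\mathbb N}$ lists the layoff outcomes of the periods in which she worked, most recent first. After a period of work the outcome is placed in front, giving the record $0\omega$ or $1\omega$. In other periods the record does not change. Her estimate is $a_t=A(\omega_t)$, where the *estimator* $A$ is a measurable map into $[0,1]$ that does not depend on $\beta$. The *constant-gain estimator* is

$$A(\omega)=\gamma_\alpha\sum_{j\ge0}(1-\gamma_\alpha)^j\omega(j),\qquad 0<\gamma_\alpha<1.\tag{3}$$

This is EEM's rule $a_{t+1}=a_t+\gamma_\alpha(s_t-a_t)$, applied in periods of work.

The following assumption is maintained throughout.

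**Assumption A:**

1. The essential supremum $\bar U$ of $U(w)$ under $F$ is finite and exceeds $U(b)$.
2. Under $F$, the variable $U(w)$ has a bounded density.
3. Fresh offers, observed offers and layoff shocks are independent of each other and over time, and observed offers have distribution $F$.

This covers EEM's bounded-support model when $F$ has a bounded density and $b<w_{\max}$. It also covers the lognormal–CRRA specification that they simulate.

### 2.2 A change of variables

Write $\eta=1-\beta$. We measure offers and beliefs by their *shortfall* from the best possible outcome:

$$x=\frac{\bar U-U(w)}{\bar U-U(b)},\qquad z=\frac{\bar U-\eta Q}{\bar U-U(b)}.$$

Thus $z=0$ is the belief that a fresh offer is worth as much as the best job held forever. Let $H$ be the distribution function of $x$ under $F$. By Assumption A, $H(0)=0$, $H(u)>0$ for $u>0$, and $H$ has a Lipschitz constant $L$. Put

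$$K(u)=\int_0^uH(y)\,dy=\int(u-y)^+\,dH(y).$$

Since $\beta a-d=-\eta$, equation (1) gives $V-Q=\max\{U(b)-\eta Q,\ (U(w)-\eta Q)/d\}$. The worker therefore accepts an offer exactly when $x<r$, where

$$r=z+d(1-z).\tag{4}$$

If $\hat x_t$ is the shortfall of the observed offer, (2) becomes

$$z_{t+1}-z_t=\gamma\eta\min\left\{1-z_t,\ \frac{\hat x_t-z_t}{d_t}\right\}=\gamma\eta\left(1-z_t-\frac{(r_t-\hat x_t)^+}{d_t}\right).\tag{5}$$

Because $d\ge\eta$, this recursion preserves $[0,1]$, and we take $z$ in that interval. We will use the inequalities

$$\max\{\eta,a\}\le d\le\eta+a,\qquad \max\{z,d\}\le r\le z+d,\qquad z_{t+1}-z_t\le\gamma\eta.$$

### 2.3 Stationary distributions

The state consists of $z$, the record $\omega$, the shortfall $x$ of the offer in hand, and the indicator of the event $S$ that this offer is fresh. It is a Markov chain. Let $W=\{x<r\}$ be the event that the worker works. The *employment rate* of a stationary distribution is $e=P(W)$. Unemployment at the end of a period, which is EEM's measure, equals $1-(1-\alpha)e$.

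**Proposition 1.** ***(Long-run averages)*** *Suppose $A$ is continuous in the product topology, as (3) is. Then a stationary distribution exists. From any initial state, every limit point of $T^{-1}\sum_{t<T}P(W_t)$ is the employment rate of a stationary distribution.*

The proofs for this Section and the next are in Appendix A. We do not claim that the stationary distribution is unique. Our results hold for all of them, and so bound long-run employment from any initial state when $A$ is continuous.

From now on $P$ and $E$ refer to a stationary distribution. Constants $c,C>0$ may depend on $\alpha$, $A$ and $H$, but not on $\beta$, $\gamma$ or the stationary distribution. We write $f\asymp g$ if $cg\le f\le Cg$. Limits as $\beta\to1$ are uniform in $\gamma$ and in the stationary distribution.

## 3 When Employment Vanishes

### 3.1 Restrictions implied by stationarity

Let $\nu$ be the law of a record whose entries are independent and equal to one with probability $\alpha$. Define

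$$M=E_\nu[1/d],\qquad M_*=E_\nu[1/a].$$

These are the mean perceived job durations with and without discounting. We have $1\le M\le1/\eta$, and $M$ increases to $M_*\in[1,\infty]$ as $\beta\to1$.

**Lemma 1.** *In every stationary distribution:*

*a. $e>0$, and the law of $\omega$ given $W$ is $\nu$.*

*b. $E[K(r)/d]\le1$.*

*c. $E[H(r)\psi(\omega)]\le2e\,E_\nu[\psi]$ for every measurable $\psi\ge0$.*

*d. $E[1_W/H(r)]\le1/\alpha$.*

Item a says that selection does not distort the records of those at work. Item b balances the upward and downward revisions of $Q$. Items c and d relate employment to the time spent waiting for an acceptable offer.

The difficulty is that $z$ and $\omega$ are dependent, since a long run without layoffs lowers both $a$ and $z$. The next lemma controls this dependence. Let $n(\omega)$ be the number of zeros at the front of the record, that is, the number of periods worked since the last layoff.

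**Lemma 2.** ***(Decoupling)*** *Let $f:[0,1]\to\mathbb R$ be 1-Lipschitz, let $\psi\ge0$ be a bounded measurable function of the record, and set*

$$\Delta=E[1_Wf(z)\psi(\omega)]-E[1_Wf(z)]\,E_\nu[\psi].$$

*a. For fixed $f$ and $\psi$, $\Delta\to0$ as $\beta\to1$.*

*b. If $\psi$ depends only on $n(\omega)$, then $|\Delta|\le(2\eta/\alpha)\sup\psi$.*

Lower bounds on employment come from showing that $z$ is not often very small. Put $\ell_0=\min\{1/2,1/(4L)\}$ and $B=E[H(z)/d]$.

**Lemma 3.** *We have $B\le2eM$. If $0<\ell\le\ell_0/(8(1+B))$, then*

$$e\,E_\nu\left[\frac1{H(\max\{\ell,d\})}\right]\ge\frac14.\tag{6}$$

### 3.2 A criterion

A rational worker has $r\ge\alpha$. She accepts a fresh offer with probability at least $H(\alpha)$, however patient she is. Our main result identifies the learners whose employment is likewise bounded below.

**Theorem 1.** ***(Vanishing employment)*** *Under Assumption A, for any estimator:*

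*a. If $M_*<\infty$, then $e\ge\frac14H\left(\ell_0/(24M_*)\right)>0$ for all $\beta$ and $\gamma$.*

*b. If $M_*=\infty$, then $e\to0$ as $\beta\to1$. Moreover $z\to0$ and $a\to0$ in probability.*

In case b the population as a whole believes that its flow value $(1-\beta)Q$ is close to $\bar U$, while its actual mean flow utility tends to $U(b)$. Since the limit is uniform in $\gamma$, revising $Q$ more cautiously does not help.

The same expectation enters the proof twice. Its divergence first drives $z$ to zero, through Lemma 1b. With $z$ near zero, a worker with estimate $a$ needs about $1/H(a)\ge1/(La)$ offers to find an acceptable one, and so the mean waiting time diverges as well.

Assumption A.2 cannot simply be dropped. If the best wage had positive probability, fresh offers would always be accepted with at least that probability.

### 3.3 The critical gain

For the constant-gain estimator write

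$$\theta=1-\gamma_\alpha,\qquad\kappa=\frac{\log(1-\alpha)}{\log(1-\gamma_\alpha)}.$$

Equation (3) gives

$$\gamma_\alpha\theta^{n}\le a\le\theta^{n},\qquad\nu(n=k)=\alpha(1-\alpha)^k=\alpha\theta^{\kappa k}.\tag{7}$$

Hence $M_*$ is finite exactly when $\sum_k\left((1-\alpha)/(1-\gamma_\alpha)\right)^k$ converges.

**Corollary 1.** ***(Critical gain)*** *Under Assumption A and (3), employment is bounded away from zero if $\gamma_\alpha<\alpha$. It tends to zero as $\beta\to1$ if $\gamma_\alpha\ge\alpha$.*

In words, the worker's memory $1/\gamma_\alpha$ must be longer than the mean number of periods worked between layoffs, $1/\alpha$. Unbiasedness is not enough, since $E[a\mid W]=\alpha$ on both sides of the threshold.

Theorem 1 also settles other common estimators.

- A rolling average over a fixed window equals zero with positive probability, so employment vanishes for every window length.
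- An estimator shrunk by a fixed amount toward a positive prior has $M_*<\infty$, so employment does not vanish.
- A weighted average whose weight on $\omega(j)$ is at least $c(j+1)^{-q}$, for some $q$, has $M_*\le C\,E_\nu[(n+1)^q]<\infty$, so again employment does not vanish.

## 4 The Speed of the Decline

For the rest of the paper the estimator is (3). Splitting the sum implied by (7) at $\theta^k=v$ gives, for $0<v\le1/2$ and fixed $q\ge\kappa$,

$$E_\nu\left[(v+\theta^n)^{-q}\right]\asymp\begin{cases}v^{\kappa-q}&\text{if }q>\kappa,\\ \log(1/v)&\text{if }q=\kappa.\end{cases}\tag{8}$$

Since $d\asymp\eta+\theta^n$, it follows that $M\asymp\eta^{\kappa-1}$ if $\gamma_\alpha>\alpha$, and $M\asymp\log(1/\eta)$ if $\gamma_\alpha=\alpha$.

### 4.1 Two bounds

A heuristic indicates what to prove. Suppose $z$ is typically near $v$. Balancing the revisions of $Q$ suggests $eMK(v)\approx1$, and counting periods of search suggests $1/e\approx E_\nu[1/H(v+d)]$. These are two equations in $e$ and $v$. The next proposition turns them into inequalities. Define

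$$G(v)=E_\nu\left[\frac1{H(3v+\theta^n)}\right],\qquad\Lambda(v)=\sup_{v\le u\le1}\frac{H(u)}{K(u)}.$$

**Proposition 2.** *Under Assumption A and (3), for all $\beta$ and all $v\in(0,1]$,*

$$e\le C\max\left\{\frac1{MK(v)},\ \frac1{G(v)}\right\},\tag{9}$$

$$B\le C\left(1+eMH(v)+\Lambda(v)\right).\tag{10}$$

Inequality (10) improves on the bound $B\le2eM$ of Lemma 3, and this improvement is what makes the lower and upper bounds meet. It comes from counting the quits of workers with very small $a$. The proofs for this Section are in Appendix B.

### 4.2 Rates

We consider two specifications of the upper end of the offer distribution.

**Assumption B:** $H(u)\asymp u^p$ on $(0,1]$, for some $p\ge1$.

**Assumption C:** $F$ is lognormal and $U(w)=w^{1-\sigma}/(1-\sigma)$, with $\sigma>1$.

In EEM's bounded-support model, Assumption B holds with $p=1$ if the offer density is positive and continuous at $w_{\max}$. Under Assumption C we have $\bar U=0$, and $x=(b/w)^{\sigma-1}$ is lognormal.

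**Theorem 2.** ***(Rates)*** *Suppose Assumption A and (3) hold, $\gamma_\alpha\ge\alpha$, and $\beta\to1$.*

*a. Under Assumption B, $e\asymp M^{-(p-\kappa)/(2p+1-\kappa)}$ if $p>\kappa$, and $e\asymp1/\log M$ if $p=\kappa=1$.*

*b. Under Assumption C, $e=M^{-1/2+o(1)}$.*

In terms of $\eta=1-\beta$, the order of employment is as follows.

| Offers | $\gamma_\alpha>\alpha$ | $\gamma_\alpha=\alpha$ |
|---|---|---|
| B with $p=1$ | $\eta^{(1-\kappa)^2/(3-\kappa)}$ | $1/\log\log(1/\eta)$ |
| B with $p>1$ | $\eta^{(1-\kappa)(p-\kappa)/(2p+1-\kappa)}$ | $(\log(1/\eta))^{-(p-1)/(2p)}$ |
| C | $\eta^{(1-\kappa)/2+o(1)}$ | $(\log(1/\eta))^{-1/2+o(1)}$ |

The decline is faster when good offers are rarer. It is nonetheless slow. At EEM's benchmark $\kappa\approx0.59$, and the lognormal exponent is about $0.20$.

## 5 Application: frictional wage dispersion

The HKV puzzle is that rational search cannot combine wide dispersion with short unemployment spells. We now describe the wages and spells of patient learners. The proofs are in Appendix C.

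**Theorem 3.** ***(Wages)*** *Suppose Assumption A and (3) hold.*

*a. If $\gamma_\alpha<\alpha$, then $P(x\le u\mid W)\le CH(u)$ for all $u$ and all $\beta$.*

*b. If $\gamma_\alpha\ge\alpha$, then for each $u>0$, as $\beta\to1$,*

$$P(x\le u\mid W)\ \to\ H_\infty(u)\equiv E_\nu\left[\frac{H(\min\{u,a\})}{H(a)}\right].\tag{11}$$

*c. If $\gamma_\alpha\ge\alpha$ and Assumption C holds, the limiting probability that an employed worker earns at least $y$ is of exact order $y^{-\kappa(\sigma-1)}$ for $y\ge b$.*

Below the critical gain, then, the upper tail of wages is no heavier than that of offers, uniformly in $\beta$. At or above it, the wage distribution does not collapse onto the best offer, even though workers come to expect that offer. Each layoff lowers the worker's standards, and each period without one raises them again. Quits then move her up a wage ladder, although the model has no on-the-job search. The limit (11) does not involve $\gamma$.

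Under Assumption C this ladder converts lognormal offers into Pareto wages. At EEM's values $\alpha=0.03$, $\gamma_\alpha=0.05$ and $\sigma=3.25$, the limiting exponent is about $1.34$.

The dispersion does not come with short spells on average. Define mean unemployment duration as the stock of non-workers divided by the inflow, $(1-e)/P(W_{t-1}\cap W_t^c)$.

**Proposition 3.** ***(Spells)*** *Suppose Assumption A and (3) hold and $\gamma_\alpha\ge\alpha$. For every $\beta$, a worker who is laid off needs on average at most $1/H(\gamma_\alpha)$ offers to return to work. As $\beta\to1$, the share of the population in spells that began with a quit tends to one, and mean unemployment duration tends to infinity.*

Thus the spells of laid-off workers give no sign of the decline in employment. An assessment of this model against the HKV puzzle should report quits and mean duration together with dispersion.

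## 6 Conclusions

When the utility of offers is bounded above and has a bounded density, a patient value-function learner keeps working if and only if her perceived job duration has finite mean. With a constant-gain estimate of the separation rate, this requires a gain below the separation rate itself. Otherwise employment vanishes as the discount factor tends to one. Under Assumptions B and C we have determined how fast it does so, and under Assumption C the limiting wages have a Pareto tail.

The condition concerns the estimator's behavior near zero, which has little effect on its mean squared error. Gains that forecast almost equally well can therefore lead to very different behavior. Whether the threshold survives when firms choose the offer distribution remains open.

## Appendix A: Proofs of results in Sections 2 and 3

We first trace the offer in hand back to the period in which it was fresh. Given $(z_0,\omega_0)$ and the observed draws $\hat x_0,\hat x_1,\dots$, let $(z^{(k)},\omega^{(k)})$ be the beliefs that would result from $k$ periods of work without a layoff. Thus $\omega^{(k)}=0^k\omega_0$, and $z^{(k)}$ follows (5). Let $a^{(k)}$ and $r^{(k)}$ be the corresponding estimate and threshold. Put $m_k=\min_{j\le k}r^{(j)}$ and $m_{-1}=\infty$. None of these variables depends on the offer $x_0$.

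**Lemma A.1.** *In a stationary distribution, for every measurable $g\ge0$,*

$$E[g(z,\omega,x)]=\sum_{k\ge0}(1-\alpha)^kE\left[1_{S_0}\int_{y<m_{k-1}}g(z^{(k)},\omega^{(k)},y)\,dH(y)\right]\tag{12}$$

*and hence*

$$E[g(z,\omega,x)]\le\frac1\alpha\sup_{z,\omega}\int g(z,\omega,y)\,dH(y).\tag{13}$$

*From an arbitrary initial state, if $0\le g\le1$, then (13) holds at date $t$ with $(1-\alpha)^t$ added to its right side.*

**Proof.** The offer held at date $k$ was fresh at date $0$ exactly when $S_0$ occurs, $s_0=\dots=s_{k-1}=0$, and $x_0<m_{k-1}$. On this event $(z_k,\omega_k,x_k)=(z^{(k)},\omega^{(k)},x_0)$. Given $S_0$, the offer $x_0$ has law $H$ and is independent of the layoff shocks and of all the $(z^{(j)},\omega^{(j)})$. By stationarity, the $k$th term of (12) is therefore the contribution of offers that are $k$ periods old. An offer is at least $k$ periods old with probability at most $(1-\alpha)^k$, so these terms exhaust the expectation. Bounding each integral by the supremum gives (13).

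From an arbitrary state, the same bound applies to offers that were fresh at one of the dates $1,\dots,t$. The remaining event has probability at most $(1-\alpha)^t$. ■

**Proof of Proposition 1.** Let $\pi_T$ be the average of the laws of the state at dates $0,\dots,T-1$. After date $0$ the offer in hand is either fresh or below $1$, and the other coordinates lie in compact sets. So the family $\{\pi_T\}$ is tight. Let $\pi$ be a weak limit point.

By Lemma A.1, $P(|x_t-r_t|<\varepsilon)\le2L\varepsilon/\alpha+(1-\alpha)^t$. The set $\{|x-r|<\varepsilon\}$ is open, so it has $\pi$-measure at most $2L\varepsilon/\alpha$. Hence $\pi(x=r)=0$.

Let $\mathcal P$ be the transition operator and let $g$ be bounded and continuous. Then $\mathcal Pg$ and $1_W$ are bounded and are continuous off $\{x=r\}$. Their integrals therefore converge along any subsequence on which $\pi_T\to\pi$. Since $\int(\mathcal Pg-g)\,d\pi_T\to0$, the law $\pi$ is stationary, and $\pi_T(W)\to\pi(W)$ along the subsequence. By tightness every subsequence has a further subsequence of this kind. ■

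Define $\Pi\psi(\omega)=\alpha\psi(1\omega)+(1-\alpha)\psi(0\omega)$. For bounded measurable $\psi$,

$$E[\psi(\omega_{t+1})\mid\text{state at }t]=\psi(\omega_t)+1_{W_t}(\Pi\psi-\psi)(\omega_t).\tag{14}$$

If $\psi$ depends only on the first $m$ entries of the record, then $\Pi^m\psi=E_\nu[\psi]$. Write $J=S^c\cap W^c$ for the event of a quit.

**Proof of Lemma 1.** (a) If $e=0$, every offer is fresh, and then $e=E[H(r)]\ge H(\eta)>0$, a contradiction. By (14) and stationarity, $E[1_W\Pi\psi]=E[1_W\psi]$. Iterating gives $E[1_W\psi]=eE_\nu[\psi]$ whenever $\psi$ depends on finitely many entries. Such functions determine the law.

(b) Taking expectations in (5) gives $E[K(r)/d]=E[1-z]\le1$.

(c) Tomorrow's offer is fresh exactly when the worker does not work today or is laid off. For bounded $\psi$, stationarity thus gives

$$E[1_S\psi]=E[1_{W^c}\psi]+\alpha E[1_W\psi(1\omega)].$$

Subtract $E[1_{S\cap W^c}\psi]$ from both sides. By monotone convergence the result holds for all $\psi\ge0$:

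$$E[1_{S\cap W}\psi]=E[1_J\psi]+\alpha E[1_W\psi(1\omega)].\tag{15}$$

In particular $E[1_J\psi]\le E[1_W\psi]$. A fresh offer is accepted with probability $H(r)$, so

$$E[H(r)\psi]\le E[1_{S\cap W}\psi]+E[1_{S^c}\psi]=E[1_W\psi]+E[1_J\psi]\le2eE_\nu[\psi].$$

(d) Apply (13) to $g=1\{x<r\}/H(r)$. ■

**Proof of Lemma 2.** The increment $z_{t+1}-z_t$ has mean zero and is at most $\eta$. Hence $E|z_{t+1}-z_t|\le2\eta$.

Suppose $\chi$ is bounded and solves $\chi-\Pi\chi=\psi-E_\nu[\psi]$. Stationarity of $f(z)\chi(\omega)$ and (14) give

$$\Delta=E[1_Wf(z)(\chi-\Pi\chi)]=E\left[(f(z_{t+1})-f(z_t))\,\chi(\omega_{t+1})\right].$$

Therefore $|\Delta|\le2\eta\sup|\chi|$.

For (b), take $\chi(n)=\sum_{j\ge0}(1-\alpha)^j\psi(n+j)$. Then

$$\chi-\Pi\chi=\psi-\alpha\chi(0)=\psi-E_\nu[\psi],\qquad0\le\chi\le\sup\psi/\alpha.$$

For (a), first let $\psi$ depend on the first $m$ entries. Then $\chi=\sum_{j<m}(\Pi^j\psi-E_\nu[\psi])$ is a solution, and $|\Delta|\le2\eta m\sup\psi$. For general $\psi$, let $\psi_m$ be its conditional expectation under $\nu$ given the first $m$ entries. By Lemma 1a, replacing $\psi$ with $\psi_m$ changes $\Delta$ by at most $\sup|f|\cdot E_\nu|\psi-\psi_m|$. This bound does not depend on $\beta$, and it tends to zero with $m$ by martingale convergence. ■

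**Proof of Lemma 3.** Since $z\le r$, Lemma 1c with $\psi=1/d$ gives $B\le2eM$.

We claim that

$$P(r\le\ell)\le4\ell B/\ell_0\qquad\text{for }0<\ell\le\ell_0.\tag{16}$$

If $\ell<\eta$, the left side is zero. So assume $\eta\le\ell$. Let $f(z)=\min\{z,2\ell\}$ and $D=f(z_{t+1})-f(z_t)$. Stationarity gives $E[D^+]=E[D^-]$.

Suppose $z_t\le\ell$. With probability at least $1-H(2\ell_0)\ge1/2$ we have $\hat x_t>2\ell_0$. In that case (5) gives $z_{t+1}-z_t\ge\gamma\eta\ell_0$, and also $z_{t+1}\le\ell+\eta\le2\ell$. Hence

$$E[D^+]\ge\tfrac12\gamma\eta\ell_0\,P(z\le\ell).$$

On the other hand, $z$ falls only if $\hat x_t<z_t$. Then $z_{t+1}=(1-\tau)z_t+\tau\hat x_t$, with $\tau=\gamma\eta/d_t<1$. By concavity of $f$,

$$-D\le\tau\left(f(z_t)-f(\hat x_t)\right)\le2\ell\tau.$$

Hence $E[D^-]\le2\ell\gamma\eta B$. Comparing the two bounds and using $z\le r$ proves (16).

For $\ell\le\ell_0/(8(1+B))$, inequality (16) gives $P(r>\ell)\ge1/2$. On this event $r\ge\max\{\ell,d\}$. So by Lemma 1c,

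$$\frac12\le E\left[\frac{H(r)}{H(\max\{\ell,d\})}\right]\le2e\,E_\nu\left[\frac1{H(\max\{\ell,d\})}\right].\quad■$$

**Proof of Theorem 1.** (a) Lemma 3 implies

$$e\ge\frac14H\left(\frac{\ell_0}{8+16eM}\right).\tag{17}$$

Now use $eM\le M_*$ and $M_*\ge1$.

(b) Fix $\varepsilon\in(0,1)$. Put $\psi=1/(a+\varepsilon)$ and $\mu_\varepsilon=E_\nu[\psi]$. By monotone convergence, $\mu_\varepsilon\to\infty$ as $\varepsilon\to0$.

For $\eta\le\varepsilon$ we have $\psi\le1/d$, and so $E[1_WK(z)\psi]\le1$ by Lemma 1b. The function $K$ is 1-Lipschitz. Lemma 2a therefore gives

$$\limsup_{\beta\to1}E[1_WK(z)]\le1/\mu_\varepsilon.$$

Since $\varepsilon$ is arbitrary, $E[1_WK(z)]\to0$. As $K$ is increasing and positive on $(0,1]$, it follows that $P(W\cap\{z>u\})\to0$ for every $u>0$.

Fix $\varepsilon$ again. If $z\le\varepsilon/2$ and $\eta\le\varepsilon/2$, then $r\le a+\varepsilon$, and so $\psi\le L/H(r)$. By Lemma 1a and 1d,

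$$e\mu_\varepsilon=E[1_W\psi]\le\frac L\alpha+\frac{P(W\cap\{z>\varepsilon/2\})}{\varepsilon}.$$

Thus $\limsup e\le L/(\alpha\mu_\varepsilon)$. Letting $\varepsilon\to0$ gives $e\to0$.

Finally, Lemma 1c with $\psi=1$ gives $P(r>u)\le2e/H(u)\to0$ for every $u>0$. Both $z$ and $a$ are at most $r$. ■

## Appendix B: Proofs of results in Section 4

**Proof of Proposition 2.** *The bound (9).* Let $\psi=1/(\eta+\theta^n)$. By (7), $\gamma_\alpha/(2d)\le\psi\le1/d$, and $\sup\psi\le1/\eta$. Lemma 1b and Lemma 2b, with $f=K$, give

$$\tfrac12\gamma_\alpha M\,E[1_WK(z)]\le1+2/\alpha.$$

Hence

$$E[1_WK(z)]\le C_0/M,\qquad C_0=6/(\alpha\gamma_\alpha).\tag{18}$$

If $eMK(v)\le2C_0$, then (9) holds. Suppose instead that $eMK(v)>2C_0$. Then (18) gives $P(W\cap\{z>v\})<e/2$. We also have

$$v\ge vH(v)\ge K(v)>1/M\ge\eta.\tag{19}$$

Now take $f(z)=(2v-z)^+$ and $\psi=1/H(3v+\theta^n)$. We have $E[1_Wf(z)]\ge ve/2$. Where $f(z)>0$,

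$$r\le2v+\eta+\theta^n\le3v+\theta^n,$$

and so $\psi\le1/H(r)$. Lemma 1d therefore gives $E[1_Wf(z)\psi]\le2v/\alpha$. By Lemma 2b and (19),

$$\frac{ve}2\,G(v)\le\frac{2v}\alpha+\frac{2\eta}{\alpha H(v)}\le\frac{4v}\alpha.$$

Thus $e\le8/(\alpha G(v))$, and (9) holds in this case too.

*The bound (10).* Let $B_W=E[1_WH(z)/d]$. Every state belongs to $S$, $W$ or $J$. Since $z\le r$, we have $E[1_SH(z)/d]\le E[1_{S\cap W}/d]$. Apply (15) with $\psi=1/d$, and note that $d\ge\gamma_\alpha$ just after a layoff. This gives

$$B\le E[1_{S\cap W}/d]+B_W+E[1_J/d]\le B_W+2E[1_J/d]+1/\gamma_\alpha.\tag{20}$$

A quit at $t+1$ requires $W_t$, $s_t=0$ and $r_{t+1}\le x_t<r_t$. In that case $d_{t+1}=\eta+\beta\theta a_t\ge\theta d_t$.

There are two possibilities. The first is $\hat x_t<z_t$, which has conditional probability $H(z_t)$ given the state at $t$. The second is $\hat x_t\ge z_t$. Then $z_{t+1}\ge z_t$, and the formula $r=1-(1-z)(1-d)$ gives $r_{t+1}\ge r_t-\gamma_\alpha d_t$. Therefore

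$$\theta\,E[1_J/d]\le B_W+E\left[\frac{1\{r-\gamma_\alpha d\le x<r\}}{d}\right]\le B_W+\frac{L\gamma_\alpha}{\alpha},$$

where the last step is (13). Substituting in (20) gives $B\le C(1+B_W)$.

Finally, split $B_W$ according to whether $z\le v$. By Lemma 1a and 1b,

$$B_W\le eMH(v)+\Lambda(v)E[K(z)/d]\le eMH(v)+\Lambda(v).\quad■$$

**Proof of Theorem 2.** In both parts $\kappa\le1$ and $M\to\infty$.

(a) Assumption B gives $K(v)\asymp v^{p+1}$ and $\Lambda(v)\le C/v$. Put $\Gamma(v)=E_\nu[(v+\theta^n)^{-p}]$. By (7), for $v,\ell\in(0,1]$,

$$G(v)\asymp\Gamma(v),\qquad E_\nu\left[1/H(\max\{\ell,d\})\right]\le C\,\Gamma(\ell).$$

Choose $v=M^{-1/(2p+1-\kappa)}$ if $p>\kappa$, and $v=(\log M/M)^{1/2}$ if $p=\kappa=1$. In both cases (8) gives

$$\frac1{Mv^{p+1}}\asymp\frac1{\Gamma(v)},$$

and this common order is the one asserted in the theorem.

By (9), $e\le C/(Mv^{p+1})$. This upper bound implies $eMH(v)\le C/v$, so (10) gives $B\le C/v$. Lemma 3 then applies with $\ell=cv$ for some $c\in(0,1)$. It yields

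$$1\le Ce\,\Gamma(cv)\le Cc^{-p}e\,\Gamma(v),$$

which is the matching lower bound.

(b) Here $H(u)=\Phi((\log u-\mu_0)/\sigma_0)$ for constants $\mu_0$ and $\sigma_0>0$, where $\Phi$ is the standard normal distribution function. As $t\to-\infty$ we have $\log\Phi(t)\sim-t^2/2$ and $\Phi'(t)/\Phi(t)\sim|t|$. Hence, as $u\to0$,

$$\log\frac1{H(u)}\sim\frac{(\log u)^2}{2\sigma_0^2},\qquad\frac{uH'(u)}{H(u)}\sim\frac{\log(1/u)}{\sigma_0^2}.\tag{21}$$

For $u\in(0,1]$ put $\delta=1/(2+2\log(1/u))$. Integrating the second relation in (21) gives $H((1-\delta)u)\ge cH(u)$. So $K(u)\ge\delta uH((1-\delta)u)\ge c\,\delta uH(u)$, and

$$\Lambda(v)\le C\left(1+\log(1/v)\right)/v.$$

Choose $v$ so that $H(v)=M^{-1/2}$. By the first relation in (21), $v=M^{-o(1)}$, and $H(v')=M^{-1/2+o(1)}$ whenever $v'=v^{1+o(1)}$. Consequently

$$K(v)\ge\tfrac v2H(\tfrac v2)=M^{-1/2+o(1)},\qquad G(v)\ge\frac{\nu(\theta^n\le v)}{H(4v)}\ge\frac{cv^\kappa}{H(4v)}=M^{1/2+o(1)}.$$

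Now (9) gives $e\le M^{-1/2+o(1)}$.

For the lower bound we may assume $e\le M^{-1/2}$. Then $eMH(v)\le1$. By (10), Lemma 3 applies with $\ell=cv/(1+\log(1/v))=v^{1+o(1)}$. It gives $e\ge H(\ell)/4=M^{-1/2+o(1)}$. ■

## Appendix C: Proofs of results in Section 5

**Proof of Theorem 3.** (a) By (13), $P(x\le u)\le H(u)/\alpha$. By Corollary 1, $e\ge c$.

(b) Since $e\to0$, inequality (17) forces $eM\to\infty$. By (18), $E[K(z)\mid W]\le C_0/(eM)\to0$. So $z\to0$ in probability conditionally on $W$.

Fix $u>0$. Define $\varphi(y)=H(\min\{u,y\})/H(y)$ for $y\in(0,1]$, and $\varphi(0)=1$. This function is continuous and nonincreasing. By (12),

$$P(W\cap\{x\le u\})=\sum_k(1-\alpha)^kE\left[1_{S_0}H(m_k)\,\varphi(m_k)\right],$$

while for any measurable $g\ge0$,

$$E[1_Wg(z,\omega)]=\sum_k(1-\alpha)^kE\left[1_{S_0}H(m_k)\,g(z^{(k)},\omega^{(k)})\right].$$

Without layoffs the estimate does not rise, so $r^{(j)}\ge a^{(j)}\ge a^{(k)}$ for $j\le k$. Thus $a^{(k)}\le m_k\le r^{(k)}$. Comparing the two sums gives

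$$E[\varphi(r)\mid W]\le P(x\le u\mid W)\le E[\varphi(a)\mid W]=H_\infty(u),$$

where the equality is Lemma 1a. Since $0\le r-a\le z+\eta$ and $\varphi$ is uniformly continuous, the left side converges to the right side.

(c) By (7), $\nu(a\le u)\asymp u^\kappa$ on $(0,1]$. Hence $H_\infty(u)\ge cu^\kappa$.

By (21), $H(u)/u^2$ is increasing near zero. On the rest of $(0,1]$ it is bounded and bounded away from zero. So $H(u)/H(y)\le C(u/y)^2$ for $u\le y\le1$. Using (7) and $\kappa<2$,

$$H_\infty(u)\le\nu(a\le u)+Cu^2E_\nu\left[a^{-2}1\{a>u\}\right]\le Cu^\kappa.$$

Finally, $w\ge y$ is equivalent to $x\le(b/y)^{\sigma-1}$. ■

**Proof of Proposition 3.** After a layoff $a\ge\gamma_\alpha$, and $a$ does not change until the worker works again. Each offer in the meantime is accepted with conditional probability at least $H(\gamma_\alpha)$. This proves the first claim.

A non-worker's spell began with a quit exactly when $\omega(0)=0$. Lemma 1c with $\psi=1\{\omega(0)=1\}$ gives $P(\omega(0)=1)\le2\alpha e/H(\gamma_\alpha)$. The share of the population in spells begun by a quit is therefore at least $1-e-2\alpha e/H(\gamma_\alpha)$, which tends to one by Corollary 1.

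Finally, $P(W_{t-1}\cap W_t^c)\le e$. So mean duration is at least $(1-e)/e$, which tends to infinity. ■
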